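# Inscribed Matter Communication with Rare Token Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the identical-token timing channel of Rose and Mian every token eventually arrives, and the resulting capacity serves as an outer bound for channels that lose tokens. We study how far that bound is from the truth when each token is lost independently with small probability $\epsilon$. The launch rate is fixed but arbitrary, and the first-passage density has bounded variation. The drop in capacity per token never exceeds $\epsilon\log(1/\epsilon)+O(\epsilon)$. It equals this amount if the first-passage time has a finite moment of order above one, as it does for exponential passage. For eventually nonincreasing densities, the drop is asymptotic to $\epsilon\log(1/\epsilon)$ if and only if the guard intervals of Rose and Mian succeed on average over dyadic block sizes. When such a density has a regularly varying tail, we find the order of the drop in every case. For one-dimensional diffusion without drift it is only $\Theta(\epsilon)$, because lost tokens hide among late ones. The proofs need neither the value of the lossless capacity nor an optimal input.

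## I. Introduction

Any medium that carries molecules also loses some of them. A receiver waiting for a token must therefore allow for two possibilities:

- The token is *late* and will turn up among tokens launched long after it.
- The token is *lost* and will never turn up.

Rose and Mian [1], [2] bound the capacity of a channel in which identical tokens can be late but are never lost. They observe that loss can only lower capacity, and they suggest independent deletion as a model for future analysis. They also restrict attention to finite mean first passage, so that guard intervals can separate channel uses.

We show that these two issues are linked. One might expect a loss probability $\epsilon$ to cost $O(\epsilon)$ nats per token, as an ordinary erasure would. This fails for every finite-mean density of bounded variation, at every launch rate. The cost is asymptotic to $\epsilon\log(1/\epsilon)$, the entire entropy of the loss pattern to first order. For free diffusion on a line, where guard intervals fail, the cost really is linear. Theorem 7 gives the boundary for eventually nonincreasing densities and, when the tail is also regularly varying, all the intermediate orders.

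We first place the problem among earlier work and fix the model. We then bound the cost from above by how well a missing token can be located, and from below by constructing tests that locate it. We close with examples and open questions.

## II. Lost Tokens

### A. Token loss: a natural world perspective

Enzymes degrade neurotransmitters, mucus traps particles, and pheromones drift away from their targets [1]. None of these events is reported to the receiver. With identical tokens, the only evidence of a loss is a lasting deficit in the arrival count. Whether that deficit stands out depends on how many other tokens are still in transit.

### B. Token loss: an engineering perspective

Timing channels with indistinguishable particles were studied by Eckford [3] and in [1], [2]. Finite lifetimes and imperfect detection appear in [4], [5], in slotted models whose channel uses are independent. For the unslotted channel we know of no earlier estimate of the cost of loss beyond the data processing bound in [1].

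The closest information-theoretic result concerns the binary deletion channel. Its capacity drops by $(1+o(1))\epsilon\log(1/\epsilon)$, as shown by Kanoria and Montanari [6], who also found the next term, and by Kalai, Mitzenmacher and Sudan [7]. There the unperturbed channel is noiseless and its optimal input is known. We have neither advantage, but we borrow from [6] the strategy of first showing that good inputs are regular.

The closest probabilistic work concerns a lattice whose points are displaced independently. In one dimension, Holroyd and Soo [8] showed that one deleted point can be detected if the displacements have finite mean. For symmetric $\alpha$-stable displacements, Peres and Sly [9] showed that it can be detected with certainty exactly when $\alpha\ge1$. We adapt two of their ideas: linear statistics as tests, and the extraction of a common component from the displacement laws at each dyadic scale. Capacity requires quantitative versions that hold for unknown launch schedules and a positive density of deletions.

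### C. Token loss: model distillation

We keep the channel of [1] with two changes. Tokens are lost independently, and the mean first-passage time may be infinite.

## III. Mathematical Formulation

The sender launches $M$ tokens at times $\mathbf T\in[0,\tau]^M$, where $\tau=M/\lambda$. Token $j$ has a first-passage time $D_j\ge0$ with density $g$, and a loss indicator $L_j$ with $P(L_j=1)=\epsilon$. These variables are independent of one another and of $\mathbf T$. The receiver sees the unlabeled set
$$Y_\epsilon=\{T_j+D_j: L_j=0\}.$$
Thus $Y_0$ is the ordered arrival vector of [1]. We define
$$C_q(\lambda,\epsilon)=\lim_{M\to\infty}\frac1M\sup_{\mathbf T}I(\mathbf T;Y_\epsilon).\tag{1}$$

**Throughout, $g$ (extended by zero to $\mathbb R$) has finite total variation $V$.** Every bounded unimodal density qualifies. Logarithms are natural unless marked. The letters $a,A$ denote positive constants that depend only on $g$ and $\lambda$ and may change from line to line. A constant $A_\theta$ may also depend on $\theta$.

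| Symbol | Meaning |
|---|---|
| $G$, $\bar G$ | distribution function of $D$, and $1-G$ |
| $C_q$ | lossless capacity per token, $C_q(\lambda,0)$ |
| $\Delta(\epsilon)$ | cost of loss, $C_q-C_q(\lambda,\epsilon)$ |
| $n$ | $\lfloor\log_2(1/\epsilon)\rfloor$ |
| $c_i$ | $2^i\bar G(2^i)$ |
| $\Gamma_n$ | $\sum_{i=0}^n\min\{1,c_i\}$ |

*TABLE I: Notation.*

Of the tokens launched during a typical interval of length $2^i$, about $\lambda c_i$ are delayed by more than that length.

We will use two elementary inequalities. In both, the input $X$ is any random finite multiset of launch times and $Y$ is its output.

First, suppose the input is split into groups $X^r$ with outputs $Y^r$. Revealing the group of each arrival produces parallel channels, so
$$I(X;Y)\le\sum_r I(X^r;Y^r).\tag{2}$$

Second, let $X^\delta$ list the launch counts in bins of width $\delta$. Then
$$I(X;Y)\le H(X^\delta)+V\delta\,E|X|.\tag{3}$$
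To see this, condition on $X^\delta$, remove the losses, and reveal which token made each arrival. Each token is now a scalar channel whose input lies in an interval of length $\delta$. Using the normalized envelope as a reference output density bounds its information by
$$\log\int\sup_{0\le u\le\delta}g(s-u)\,ds\le\log(1+V\delta).$$

To bound $H(X^\delta)$, recall that a count with mean $x$ has entropy at most $h(x)=(1+x)\log(1+x)-x\log x$. This function is concave and increasing, with $h(0+)=0$.

## IV. Information Theoretic Analysis

### A. Guard Intervals and the First-Passage Tail

Follow a lossless block by a guard interval of length $\eta M$, for fixed $\eta>0$. Whatever the schedule, the probability that some token overruns the guard lies between
$$1-G(\tau+\eta M)^M\quad\text{and}\quad\min\{1,M\bar G(\eta M)\}.$$
It therefore vanishes exactly when $t\bar G(t)\to0$. Finite mean implies this condition. So do some infinite-mean tails, such as $\bar G(t)\sim1/(t\log t)$, which are exceptions to [1, Theorem 3].

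For $M=2^i$, the two bounds lie between $a_\eta\min\{1,c_{i+r}\}$ and $A_\eta\min\{1,c_{i-r}\}$, for suitable positive constants and a fixed integer $r$. Hence **the overrun probability, averaged over the block sizes $M=1,2,4,\dots,2^n$, tends to zero if and only if $\Gamma_n=o(n)$.**

### B. Channel Capacity With Loss

Since guard intervals may fail, we check that (1) is still a capacity. This is a preliminary step in the manner of Dobrushin [10]. See [11] for a related molecular model.

Let $F_\epsilon(m,b)$ be the supremum of $I(X;Y_\epsilon)$ over $X\subset[0,b]$ with $E|X|\le m$. It is finite by (3), nondecreasing in both arguments, and concave in $m$. By (2) and concavity, $F_\epsilon(km,kb)\le kF_\epsilon(m,b)$ for integers $k\ge1$. Therefore
$$C_t(\lambda,\epsilon):=\lim_{b\to\infty}\frac{F_\epsilon(\lambda b,b)}b=\inf_{b>0}\frac{F_\epsilon(\lambda b,b)}b$$
exists and is concave in $\lambda$. By Fano's inequality no larger rate is achievable.

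For achievability, choose $X\subset[0,b]$ with $E|X|\le\lambda b$ and $I(X;Y_\epsilon)\ge bC_t-1$. Launch independent copies in a two-sided sequence of windows of length $b+\sqrt b$. Call a surviving token late if its delay exceeds $\sqrt b$, and put $\beta=\bar G(\sqrt b)$.

For one copy, let $Y^{\rm on}$ be its on-time arrivals, and let $X^{\rm late},Y^{\rm late}$ be the launches and arrivals of its late tokens. Since $(X,Y^{\rm on})\to X^{\rm late}\to Y^{\rm late}$ is a Markov chain,
$$I(X;Y_\epsilon)\le I(X;Y^{\rm on})+I(X^{\rm late};Y^{\rm late}).$$
If $\beta=0$ there are no late tokens. Otherwise their delay density has variation at most $V/\beta$, so (3) bounds the last term by $(b/\delta+1)h(\lambda\beta\delta)+\lambda bV\delta$. As $\beta\to0$ and $\delta$ is arbitrary, that term is $o(b)$.

The set $Y^{\rm win}$ of all arrivals in the window consists of $Y^{\rm on}$ and some late tokens. By stationarity their mean number is at most $\lambda b\beta$. Describing them with independent flags of bias $\beta$ gives
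$$H(Y^{\rm on}\mid Y^{\rm win})\le\lambda b\Big(\beta\log\frac1\beta+\log\frac1{1-\beta}\Big)=o(b).$$
Hence $I(X;Y^{\rm win})\ge bC_t-o(b)$.

Now draw codewords independently, window by window, and let the receiver simulate the late tokens from before time zero. The pairs $(X_k,Y_k^{\rm win})$ are a stationary function of an i.i.d. sequence and so are ergodic. Decode by thresholding $\sum_k\imath(X_k;Y_k^{\rm win})$, where $\imath$ is the one-window information density. The ergodic theorem controls this sum for the true codeword. For an independent codeword its exponential has mean at most one. Markov's inequality and the union bound then achieve every rate below $I(X;Y^{\rm win})/(b+\sqrt b)$.

A vanishing fraction of codewords exceed the budget $M=\lambda\tau$, and we count these as errors. The others are padded to exactly $M$ tokens by launches at time $\tau$, when decoding takes place. Letting $b\to\infty$ achieves $C_t$. Fano's inequality now also shows that the limit (1) exists and equals $C_t/\lambda$.

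We also need to know that extra tokens always help when $\epsilon=0$. Choose $b$ with $G(b)>0$. At each time $kb$ launch $mU_k$ tokens, where the $U_k$ are independent and uniform on $\{1,\dots,q\}$. Given the input, the count in $(kb,(k+1)b]$ has variance at most $mq$. Its mean is $mG(b)U_k$ plus a function of earlier symbols. Given those symbols, $U_k$ can thus be estimated with error probability at most $4q/(mG(b)^2)$. The chain rule and Fano's inequality give
$$\liminf_{m\to\infty}C_t(mq/b,0)\ge(\log q)/b .$$

So $C_t(\cdot,0)$ is concave and unbounded, and it has a supporting line of slope $\sigma>0$ at $\lambda$. Applying the definition of $C_t$ on a finite grid of rates, and monotonicity between grid points, we obtain
$$F_0(m,\tau)\le MC_q-\sigma(M-m)+o(M)\quad\text{uniformly in }0\le m\le M.\tag{4}$$

**Theorem 1. Capacity With Loss:** *For $\lambda>0$ and $0\le\epsilon<1$, the limit (1) exists, and $\lambda C_q(\lambda,\epsilon)$ is the capacity per unit time under vanishing average error probability. For each $\lambda$, (4) holds with some $\sigma>0$.*

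*Proof:* Given above. ∎

### C. Mutual Information With and Without Loss

Remove a uniformly chosen token $J$, lose each other token independently with probability $s$, and call the output $Y_s^{-J}$. We define the *localization information*
$$\ell(s)=I(J;Y_s^{-J}\mid\mathbf T).$$
Its integral will bound the cost of loss, much as in the area theorem for erasure channels [12].

List the lossless arrivals in uniformly random order, $Z_m=T_{\pi(m)}+D_{\pi(m)}$. Write $Z^m=(Z_1,\dots,Z_m)$ and $I_m=I(\mathbf T;Z^m)$. Given their number, the survivors form a uniform subset of the tokens. So
$$I(\mathbf T;Y_\epsilon)=E[I_{M_\epsilon}],\qquad M_\epsilon\sim{\rm Bin}(M,1-\epsilon).$$

Put
$$d_m=I_m-I_{m-1},\qquad u_m=I(Z_m;Z^{m-1}\mid\mathbf T),\qquad v_m=I(Z_m;Z^{m-1}).$$
Given $\mathbf T$, the arrival $Z_m$ depends on $Z^{m-1}$ only through $\pi(m)$. Thus
$$u_m\le w_m:=I(\pi(m);Z^{m-1}\mid\mathbf T)\le\log M.$$

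Expanding $I(Z_m;\mathbf T,Z^{m-1})$ in two ways gives $d_1+u_m=v_m+d_m$, with all terms finite. By exchangeability $v_m$ is nondecreasing, so $d_m-u_m$ is nonincreasing. For $i\le r<m$ it follows that $d_m-u_m\le d_i$. Averaging over $i$ gives $d_m\le I_r/r+w_m$. Summing over $m>r$ and rearranging gives
$$I_r\ge\frac rM I_M-\sum_{m>r}w_m,\tag{5}$$
which also holds for $r=0$.

Finally, let $b_m(s)=P\{{\rm Bin}(M-1,1-s)=m-1\}$. Differentiating the binomial distribution function, and conditioning $\ell(s)$ on the number of arrivals, give respectively
$$P(M_\epsilon<m)=M\int_0^\epsilon b_m(s)\,ds,\qquad \ell(s)=\sum_m b_m(s)w_m.\tag{6}$$

**Theorem 2. Localization Bounds the Cost of Loss:** *For every input $\mathbf T$,*
$$I(\mathbf T;Y_\epsilon)\ge(1-\epsilon)I(\mathbf T;Y_0)-M\int_0^\epsilon\ell(s)\,ds.$$

*Proof:* Set $r=M_\epsilon$ in (5), take expectations, and use (6). ∎

### D. Upper Bounds for the Localization Information

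We now bound $\ell(s)$ uniformly over schedules. Fix $\mathbf T=\mathbf t$. The *fate* of a token is its arrival time or the symbol "lost."

Suppose $J$ is uniform on a group of $N$ tokens whose fate laws share a component:
$$P_i=p\nu+(1-p)P_i'.$$
Generate the fate of each $i\ne J$ in the group from this mixture. Let the set of *suspects* $\mathcal S$ consist of $J$ and those tokens that used $\nu$.

Given $(J,\mathcal S)$, the group contributes $|\mathcal S|-1$ independent draws from $\nu$, and one draw from $P_i'$ for each of its tokens outside $\mathcal S$. This description does not involve $J$. Hence $J\to\mathcal S\to Y_s^{-J}$ is a Markov chain.

Moreover, $J$ is uniform on $\mathcal S$ given $\mathcal S$, the set $\mathcal S$ is uniform given its size, and $|\mathcal S|-1\sim{\rm Bin}(N-1,p)$. Therefore
$$E\frac1{|\mathcal S|}=\frac{1-(1-p)^N}{Np},\qquad I(J;\mathcal S)=E\log\frac N{|\mathcal S|}\le\log\frac1p.\tag{7}$$
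All $M$ tokens share the fate "lost," with $p=s$. So for every $g$,
$$\ell(s)\le\log(1/s).\tag{8}$$

Next split the group into two parts holding fractions $q_1,q_2$ of its tokens, and let $B'$ be the part containing $J$. Given $|\mathcal S|$, the fraction $Q_b$ of suspects in part $b$ has mean $q_b$ and variance at most $q_b(1-q_b)/|\mathcal S|$. Jensen's inequality gives
$$I(B';\mathcal S)\le\log\sum_{b:\,q_b>0}\frac{E Q_b^2}{q_b}\le\log\Big(1+E\frac1{|\mathcal S|}\Big).\tag{9}$$

Assume now that $g$ is nonincreasing on $[t_0,\infty)$ and has unbounded support. Fix $k_0\ge0$ with $2^{k_0}\ge\max\{t_0,2/\lambda\}$. For large $M$, choose $k_1>k_0$ with $\tau<2^{k_1}\le2\tau$. Let $B_k$ be the dyadic interval of length $2^k$ containing $t_J$. Since $B_{k_1}$ is constant,
$$I(J;Y_s^{-J})=I(J;Y_s^{-J}\mid B_{k_0})+\sum_{k=k_0+1}^{k_1}I(B_{k-1};Y_s^{-J}\mid B_k).\tag{10}$$

If $k\ge k_0$ and $t_i\in[u,u+2^k)$, then $g(y-t_i)\ge g(y-u)$ for all $y\ge u+2^{k+1}$. The tokens in this interval therefore share a component of mass $s+(1-s)\bar G(2^{k+1})$. We may thus take
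$$p=\max\{s,\bar G(2^{k+1})\}.$$
By (7), the first term of (10) is at most $-\log\bar G(2^{k_0+1})$, a constant.

For the $k$th summand, apply (9) in each interval and average with weights $N/M$. The mean occupancy is $\bar N=M2^{k-k_1}\ge\lambda2^{k-1}\ge2$. By concavity of the logarithm and of $N\mapsto1-(1-p)^N$, the summand is at most $\log(1+\varphi)$, where
$$\varphi=\frac{1-(1-p)^{\bar N}}{\bar Np}=\int_0^1(1-pv)^{\bar N-1}dv\le\int_0^1e^{-\bar Npv/2}dv\le\frac4{4+\bar Np}.$$
The last step uses $(1-e^{-x})/x\le2/(2+x)$. Putting $i=k+1$, we conclude that
$$\ell(s)\le A+\sum_{i\ge0}\log\Big(1+\frac{16}{16+\lambda\max\{2^is,c_i\}}\Big).\tag{11}$$

Since $16/(16+y)\le2/\sqrt y$, the terms with $i>n$ sum to at most $A\sqrt{\epsilon/s}$. Their integral over $0<s<\epsilon$ is at most $A\epsilon$.

**Theorem 3. Upper Bounds for the Cost of Loss:** *For $0<\epsilon<1$,*
$$\Delta(\epsilon)\le\epsilon\log\frac1\epsilon+(1+C_q)\epsilon.\tag{12}$$
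*If $g$ is eventually nonincreasing, then also*
$$\Delta(\epsilon)\le\epsilon\Big[A+\sum_{i=0}^n\log\Big(1+\frac{16}{16+\lambda c_i}\Big)\Big].\tag{13}$$

*Proof:* Insert (8) or (11) in Theorem 2, maximize over inputs, and let $M\to\infty$. If $g$ has bounded support, then $c_i=0$ eventually and (13) follows from (12). ∎

### E. Good Inputs Are Rarely Crowded

A sender could conceal individual losses by launching very large bursts. We show that this wastes too many tokens.

Fix $\epsilon$. For each $M$, take an input with $I(\mathbf T;Y_\epsilon)=MC_q(\lambda,\epsilon)+o(M)$. Let $N_u$ be the number of launches in the cell $[u,u+1)$, for $u\in\mathbb Z$, and put
$$\eta_k=\frac1M E\sum_uN_u\mathbf 1\{N_u>k\}.$$
Call a token heavy if its cell holds more than $k$ launches, and light otherwise. Data processing and (2) give
$$M(C_q-\Delta(\epsilon))-o(M)\le I(\mathbf T;Y_0)\le I_{\rm light}+I_{\rm heavy},$$
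where the last two terms are the lossless informations of the two groups. By (4),
$$I_{\rm light}\le MC_q-\sigma M\eta_k+o(M).$$

For the heavy tokens use (3) with $\delta=1/r$, where $r$ is a fixed integer with $V/r\le\sigma/4$. Within one cell, the vector $\mathbf v$ of the $r$ heavy bin counts is either zero or has sum $|\mathbf v|>k$. Comparison with the distribution proportional to $e^{-\sigma|\mathbf v|/4}$ on such vectors yields
$$H(\mathbf v)\le\frac\sigma4E|\mathbf v|+\log(1+z_k),\qquad z_k=\sum_{m>k}(m+1)^re^{-\sigma m/4}\le Ae^{-ak}.$$
Thus $I_{\rm heavy}\le\sigma M\eta_k/2+(\tau+1)z_k$. Combining these estimates gives
$$\eta_k\le\frac2\sigma\Big(\Delta(\epsilon)+\frac{z_k}\lambda\Big)+o(1).\tag{14}$$

**Theorem 4. Crowding of Capacity-Approaching Inputs:** *Let $K=\lceil\epsilon^{-1/2}\rceil$. For all sufficiently large $M$, these inputs satisfy*
$$\eta_K\le A\sqrt\epsilon,\qquad E\sum_uN_u\min\{N_u,K\}\le AM,$$
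*with $A$ independent of $\epsilon$.*

*Proof:* By (12), $\Delta(\epsilon)\le A\sqrt\epsilon$. The expectation equals $M\sum_{k=0}^{K-1}\eta_k$, so both claims follow from (14). ∎

### F. A Variational Lower Bound for the Cost of Loss

Continue with the same inputs, and write $\mathbf L=(L_1,\dots,L_M)$. The surviving launches form an input to the lossless channel with mean size $(1-\epsilon)M$. By (4),
$$I(\mathbf T;Y_\epsilon)+I(\mathbf L;Y_\epsilon\mid\mathbf T)=I(\mathbf T,\mathbf L;Y_\epsilon)\le MC_q-\sigma\epsilon M+o(M).$$
Consequently
$$\Delta(\epsilon)\ge\sigma\epsilon+\limsup_{M\to\infty}\frac1MI(\mathbf L;Y_\epsilon\mid\mathbf T).\tag{15}$$

Fix $\mathbf T=\mathbf t$. Let $P$ be the output law and $P^j$ the output law given $L_j=1$. Independence of the $L_j$ gives
$$I(\mathbf L;Y_\epsilon\mid\mathbf t)\ge\sum_jI(L_j;Y_\epsilon\mid\mathbf t)\ge\epsilon\sum_j{\rm KL}(P^j\|P).\tag{16}$$

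We test for a loss by comparing weighted counts of launches and arrivals. Let $f:\mathbb R\to\mathbb R$ be a bounded Borel function, which we call a *profile*. With $\psi(z)=e^z-1-z\ge0$, define
$$\kappa(x)=E\psi\big(f(x)-f(x+D)\big)+\epsilon\,\psi(f(x)).$$
The *deflection* and *noise* of the profile are
$$\mathcal D(f)=\inf_{|x|\le1}Ef(x+D),\qquad\mathcal N(f)=\int_{\mathbb R}\kappa(x)\,dx.$$

For $y$ in the cell of $t_j$, consider the statistic
$$\Phi=\sum_if(t_i-y)-\sum_{s\in Y_\epsilon}f(s-y)=\sum_i\xi_i,$$
where the variables $\xi_i=f(t_i-y)-(1-L_i)f(t_i+D_i-y)$ are independent. Then
$$E_{P^j}\Phi=\sum_iE\xi_i+(1-\epsilon)Ef(t_j-y+D),$$
and, using $\log x\le x-1$,
$$\log E_Pe^\Phi\le\sum_i(Ee^{\xi_i}-1)\le\sum_iE\xi_i+\sum_i\kappa(t_i-y).$$
The Donsker–Varadhan inequality ${\rm KL}(P^j\|P)\ge E_{P^j}\Phi-\log E_Pe^\Phi$ now gives
$${\rm KL}(P^j\|P)\ge(1-\epsilon)\mathcal D(f)-\sum_i\kappa(t_i-y).\tag{17}$$

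Average (17) over $y$ in the cell of $t_j$, and sum over those $j$ whose cells hold at most $K$ launches. The subtracted terms total at most
$$\sum_{u,v}N_u\mathbf 1\{N_u\le K\}N_v\int_{v-u-1}^{v-u+1}\kappa(x)\,dx.$$
Considering which of $N_u,N_v$ is larger shows that
$$N_u\mathbf 1\{N_u\le K\}N_v\le N_u\min\{N_u,K\}+N_v\min\{N_v,K\}.$$
The total is therefore at most $4\mathcal N(f)\sum_uN_u\min\{N_u,K\}$. The omitted divergences are nonnegative. Averaging over $\mathbf T$ and using Theorem 4, we get
$$\frac1ME\sum_j{\rm KL}(P^j\|P)\ge(1-\epsilon)(1-\eta_K)\mathcal D(f)-A\,\mathcal N(f).\tag{18}$$

**Theorem 5. A Lower Bound From Any Profile:** *There is a constant $A$ such that, for every $0<\epsilon<1$ and every profile with $\mathcal D(f)\ge0$,*
$$\Delta(\epsilon)\ge\epsilon\big[\sigma+(1-A\sqrt\epsilon)\,\mathcal D(f)-A\,\mathcal N(f)\big].$$

*Proof:* Combine (15), (16), (18) and the bound on $\eta_K$ in Theorem 4. ∎

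### G. Three Profiles

For $d\ge0$, write $z(x)=f(x)-f(x+d)$ and $W(d)=\int\psi(z(x))\,dx$. For $d=\infty$ take $z=f$. Then
$$\mathcal N(f)=EW(D)+\epsilon W(\infty).$$

The first two profiles are even and nonnegative. For finite $d$, the reflection $x\mapsto-x-d$ reverses the sign of $z$. Since $\psi(-z)\le\psi(z)$ for $z\ge0$, both profiles satisfy
$$W(d)\le2\int\psi(z^+)\,dx,\qquad0\le d\le\infty.\tag{19}$$

**A steep logarithm.** Suppose $ED^\theta<\infty$ for some $1<\theta\le2$. Put $\Lambda=\epsilon^{-1/\theta}$ and
$$f(x)=\theta\log^+\frac{\Lambda}{\max\{1,|x|\}}.$$
With $d'=\min\{d,\Lambda\}$, we have
$$z^+\le\theta\log(1+u),\qquad u=\frac{d'}{\max\{1,|x|\}}.\tag{20}$$
The quantity $\psi(\theta\log(1+u))$ is at most $2u^2$ for $u\le1$ and at most $(2u)^\theta$ for $u\ge1$. It is thus always at most $4u^\theta$. Since $\theta>1$, integration gives $W(d)\le A_\theta(d')^\theta$. Hence
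$$\mathcal N(f)\le A_\theta(ED^\theta+1),\qquad\mathcal D(f)\ge\log\frac1\epsilon-\theta E\log(1+D).\tag{21}$$

**A logarithm with noisy scales removed.** Fix $1/2\le\theta<1$, and put $\gamma=1-\theta$ and $\Lambda=2^n$. Call $k\in\{0,\dots,n-1\}$ *quiet* if
$$c_i2^{-\gamma|k-i|}\le1\quad\text{for all }0\le i\le n.$$

We have $c_0\le1$ and $c_{i+1}\le2c_i$. So on a maximal run of $r$ consecutive indices $i\le n$ with $c_i>1$, every $c_i$ is at most $2^r$. Such a run disqualifies at most $r+2r/\gamma$ values of $k$. The run lengths sum to at most $\Gamma_n$, so at least $n-A_\theta\Gamma_n$ scales are quiet. Summing two geometric series also gives, for each $i\le n$,
$$\sum_{k\text{ quiet}}c_i2^{-\gamma|k-i|}\le A_\theta\min\{1,c_i\}.\tag{22}$$

Take
$$f=\theta\sum_{k\text{ quiet}}f_k,\qquad f_k(x)=\min\Big\{\log2,\ \log^+\frac{2^{k+1}}{|x|}\Big\}.$$
At any $x$, the increments $z_k=f_k(x)-f_k(x+d)$ all have the same sign. Also $\sum_{k=0}^{n-1}f_k=\log^+(\Lambda/\max\{1,|x|\})$. So (20) still holds, and now it implies $e^{z^+}-1\le(d'/|x|)^\theta$.

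Each $z_k^+$ is at most $\min\{1,d'2^{-k}\}$ and vanishes for $|x|>2^{k+1}$. Using $\psi(z^+)\le z^+(e^{z^+}-1)$ in (19), we find
$$W(d)\le\frac8\gamma\sum_{k\text{ quiet}}\min\{2^k,d'\}\,(d'2^{-k})^\theta .$$
Because $\theta\ge\gamma$, this is at most $A_\theta2^i\sum_{k\text{ quiet}}2^{-\gamma|k-i|}$ whenever $d'\le2^{i+1}$.

The event $2^i<\min\{D,\Lambda\}\le2^{i+1}$ has probability at most $2^{-i}c_i$, so (22) bounds its contribution to $EW(D)$. The event $D\le1$ contributes at most $A_\theta$, and $\epsilon W(\infty)\le A_\theta\epsilon2^n\le A_\theta$.

For the deflection, note that $Ef_k(x+D)\ge G(2^k-1)\log2$ when $|x|\le1$, and that $G(2^k-1)\to1$. Altogether,
$$\mathcal N(f)\le A_\theta(1+\Gamma_n),\qquad\mathcal D(f)\ge\theta n\log2-A_\theta\Gamma_n-o(n).\tag{23}$$

**A Green function.** For general tails, put
$$\Psi(\omega)=E[1-\cos\omega D],\qquad q(\omega)=\epsilon+|\omega|+\Psi(\omega),\qquad R(\epsilon)=\int_0^1\frac{d\omega}{q(\omega)}.$$
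For $0<\theta\le1/(8e)$, take the real profile
$$f(x)=\theta\int_{-1}^1\frac{e^{{\rm i}\omega x}}{q(\omega)}\,d\omega .$$
If $|x|\le1$, then $E\cos(\omega(x+D))\ge1-\Psi(\omega)-|\omega|\ge1-q(\omega)$. So $\mathcal D(f)\ge2\theta(R(\epsilon)-1)$.

We bound the noise by the usual Fourier argument for Trudinger-type inequalities (compare [13]). Let $\phi(x)=\int e^{{\rm i}\omega x}U(\omega)\,d\omega$ be real, where $U$ is bounded, compactly supported and satisfies $|U(\omega)|\le2/|\omega|$. Put $v=\|U\|_2^2$, which we may assume positive.

Let $p\ge2$ have conjugate exponent $p'$. On $|\omega|\le1/v$, Hölder's inequality bounds the $L^{p'}$ norm of $U$ by $2v^{1/p}$. On $|\omega|>1/v$, direct integration bounds it by $4(p-1)v^{1/p}$. The Hausdorff–Young inequality $\|\phi\|_p\le(2\pi)^{1/p}\|U\|_{p'}$ then gives $\|\phi\|_p^p\le2\pi(4p)^pv$. Expanding $\psi$ and using $p^p\le e^pp!$, we obtain
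$$\int\psi(\theta\phi)\,dx\le2\pi v\sum_{p\ge2}(4e\theta)^p\le4\pi(4e\theta)^2v.$$

Apply this with $U=(1-e^{{\rm i}\omega d})/q$ and with $U=1/q$, both restricted to $[-1,1]$. The result is
$$\mathcal N(f)\le A\theta^2\int_{-1}^1\frac{2\Psi+\epsilon}{q^2}\,d\omega\le A\theta^2R(\epsilon).\tag{24}$$

**Theorem 6. Lower Bounds for the Cost of Loss:** *As $\epsilon\to0$:*

1. *If $ED^\theta<\infty$ for some $\theta>1$, then $\Delta(\epsilon)\ge\epsilon\log(1/\epsilon)-O(\epsilon)$.*
2. *If $\Gamma_n=o(n)$, then $\Delta(\epsilon)\ge(1-o(1))\,\epsilon\log(1/\epsilon)$.*
3. *In all cases, $\Delta(\epsilon)\ge a\,\epsilon R(\epsilon)$.*

*Proof:* For the first claim, we may assume $\theta\le2$ and insert (21) in Theorem 5. For the second, insert (23), let $\epsilon\to0$, and then let $\theta\to1$.

For the third, suppose first that $R(\epsilon)\ge2$. Then $\mathcal D(f)\ge\theta R(\epsilon)$, so Theorem 5 and (24) give $\Delta(\epsilon)\ge\epsilon R(\epsilon)(\theta/2-A\theta^2)$ for small $\epsilon$. Choose a small fixed $\theta$. If $R(\epsilon)<2$, the profile $f=0$ gives $\Delta(\epsilon)\ge\sigma\epsilon$, which suffices. ∎

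## V. Results

It remains to compare $R(\epsilon)$ with the upper bound (13). Recall that $\bar G$ is *regularly varying* of index $-\alpha$ if $\bar G(xt)/\bar G(t)\to x^{-\alpha}$ as $t\to\infty$, for every $x>0$. For any delay law and $\omega>0$,
$$\Psi(\omega)\le2E\min\{1,\omega^2D^2\}=4\omega^2\int_0^{1/\omega}t\bar G(t)\,dt.$$
If $\alpha<2$, Karamata's theorem [14] gives $\int_0^xt\bar G(t)\,dt\sim x^2\bar G(x)/(2-\alpha)$. If $\alpha\ge2$, then $t\bar G(t)$ is bounded. In either case $\Psi(\omega)\le A(\omega+\bar G(1/\omega))$ on $(0,1]$.

For $i\le n$ and $2^{-i-1}\le\omega\le2^{-i}$, it follows that $q(\omega)\le A2^{-i}(1+c_i)$. Thus regular variation implies
$$R(\epsilon)\ge a\sum_{i=0}^n\frac1{1+c_i}.\tag{25}$$

**Theorem 7. The Cost of Rare Token Loss:** *Fix $\lambda>0$ and a first-passage density $g$ of bounded variation. Let $\epsilon\to0$, with $n=\lfloor\log_2(1/\epsilon)\rfloor$.*

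*(a) If $ED^\theta<\infty$ for some $\theta>1$, then*
$$C_q(\lambda,\epsilon)=C_q(\lambda,0)-\epsilon\log\frac1\epsilon+O(\epsilon).$$

*(b) The relation $\Delta(\epsilon)\sim\epsilon\log(1/\epsilon)$ holds whenever*
$$\frac1n\sum_{i=0}^n\min\{1,2^i\bar G(2^i)\}\to0,$$
*and in particular whenever $ED<\infty$. If $g$ is eventually nonincreasing, the displayed condition is also necessary.*

*(c) If $g$ is eventually nonincreasing and $\bar G$ is regularly varying, then*
$$\Delta(\epsilon)=\Theta\Big(\epsilon\sum_{i=0}^n\frac1{1+2^i\bar G(2^i)}\Big).$$

*Proof:* Part (a) and sufficiency in (b) follow from (12) and Theorem 6.

For necessity, the function $c\mapsto\log(1+16/(16+\lambda c))$ is convex and strictly decreasing, with value $\log2$ at zero. It is therefore at most $\log2-a\min\{1,c\}$. So (13) gives
$$\Delta(\epsilon)\le\epsilon\big[\log(1/\epsilon)-a\Gamma_n+A\big],\tag{26}$$
and $\Delta(\epsilon)\sim\epsilon\log(1/\epsilon)$ forces $\Gamma_n=o(n)$.

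In (c), the lower bound follows from Theorem 6 and (25). The upper bound follows from (13), because its $i$th summand is at most $A/(1+c_i)$ and $1/(1+c_0)\ge1/2$. ∎

Table II lists examples. The upper bound in its third row comes from (26).

| First-passage law | Cost $\Delta(\epsilon)$ per token |
|---|---|
| exponential, or inverse Gaussian (diffusion with drift) | $\epsilon\log(1/\epsilon)+O(\epsilon)$ |
| $\bar G(t)\sim1/(t\log t)$ | $(1+o(1))\,\epsilon\log(1/\epsilon)$ |
| $\bar G(t)\sim c/t$ | between $a$ and $1-a$ times $\epsilon\log(1/\epsilon)$ |
| $\bar G(t)\sim(\log t)^\beta/t$, $0<\beta<1$ | $\Theta(\epsilon\log^{1-\beta}(1/\epsilon))$ |
| $\bar G(t)\sim(\log t)/t$ | $\Theta(\epsilon\log\log(1/\epsilon))$ |
| $\bar G(t)\sim ct^{-\alpha}$, $0<\alpha<1$ | $\Theta(\epsilon)$ |

*TABLE II: Cost of loss as $\epsilon\to0$, for eventually nonincreasing densities of bounded variation.*

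One-dimensional diffusion without drift has the Lévy first-passage density. It belongs to the last row, with $\alpha=1/2$.

## VI. Discussion & Conclusion

### A. Engineering Implications

**The Lossless Bounds:** By (12), any lossless lower bound $C_q\ge C^-$, such as [1, Theorem 14], extends to
$$C_q(\lambda,\epsilon)\ge(1-\epsilon)C^--\epsilon\log(e/\epsilon).$$
Theorem 7(a) shows that (12) is sharp to within $O(\epsilon)$ for the exponential channel of [1], at every load.

**Guard Intervals:** The condition in Theorem 7(b) is the averaged guard-interval condition of Section IV-A. For eventually nonincreasing densities, the channels whose blocks can be separated in this sense are exactly those that pay the full entropy of their losses, to first order.

**Tokens With Payloads:** Suppose each token carries one of $Q$ payloads, with $Q$ fixed and with common delay and loss laws. The species form parallel timing channels. By (2) and concavity, the capacity per token is $C_q(\lambda/Q,\epsilon)$, so Theorem 7 applies unchanged.

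**What Remains Open:** Our constants depend on $\lambda$ and $g$, so the asymptotic statements do not cover joint limits of load and loss. We have not found the leading constants in part (c) when the condition in (b) fails. For irregular tails, (13) and the lower bound $a\epsilon R(\epsilon)$ may differ in order. We do not know whether $\epsilon R(\epsilon)$ is the correct order for every eventually nonincreasing density of bounded variation.

### B. Biological Implications

The results compare sensitivity to loss, and they do not say that a heavy-tailed medium carries more information. They do show that degradation cannot be assessed separately from transport. In one-dimensional diffusion, any drift toward the receiver changes the cost of sufficiently rare degradation from order $\epsilon$ to order $\epsilon\log(1/\epsilon)$.
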